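# A Short Proof That Discriminator Ordering Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding which noisy tests to run on a limited budget is a basic step in assessing automatically extracted facts. Downey, Etzioni, Soderland, and Weld (2004) formalized this task as the discriminator ordering problem and proved it NP-hard for a single extraction, with test costs that may differ and are written in binary. In this paper, we give a shorter proof of their theorem under the same restrictions: every test has precision one, the prior is 1/2, and the penalty factor is one. Given a Subset Sum instance with target $B$, we turn each integer $a$ into a test with cost $a$ and recall $a/B^2$. The expected reward then reaches $1/(4B+2)$ exactly when the integers chosen sum to $B$. One elementary identity replaces the series expansion and remainder estimate of the original argument.

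## 1. Introduction

Many classification systems must pay for their evidence (e.g. Heckerman, Breese, & Rommelse 1994; Guo 2002; Krause & Guestrin 2009). In Web information extraction, a candidate fact is checked by *discriminators*, which are tests that consume search engine queries. Downey et al. (2004) asked how to spend a fixed budget on such tests. Their main theorem says that the problem is NP-hard even when there is only one fact to check.

The obstacle in proving this theorem is that costs add, while the probabilities that independent tests miss multiply. Downey et al. overcome it by using tests that rarely return true. They expand the product of the miss probabilities and bound the sum of the nonlinear terms.

In this paper, we show that no expansion is needed. Our contributions are:

1. We give a complete proof of the theorem that uses no external result except the NP-hardness of Subset Sum. It covers both comparing the optimal reward with a threshold and finding an optimal policy.
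2. We observe that the same reduction works for every fixed rational prior strictly between zero and one and every fixed rational penalty factor $\beta \ge 0$.

Section 2 defines the problem, and Section 3 gives the proof and compares it with the original. Section 4 covers related work, and Section 5 concludes.

## 2. The Discriminator Ordering Problem

We use the single-extraction model of Downey et al. An extraction $\phi$ is true with a given prior probability. There are $N$ discriminators $\delta_1,\dots,\delta_N$, each of which returns true or false and may be executed once. We say that a discriminator *fires* when it returns true. Each has a known cost, *recall* $P(\delta_i \text{ fires} \mid \phi)$, and *precision* $P(\phi \mid \delta_i \text{ fires})$. In particular, a discriminator of precision one never fires on a false extraction. Outcomes are independent given the truth value of $\phi$. All input numbers are rational and are written in binary.

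A *policy* uses the outcomes seen so far to choose another discriminator or to stop.[^1] It is *feasible* if no run costs more than the budget $C$. When it stops, the system's belief $b(\phi)$ is the posterior probability that $\phi$ is true. For a given penalty factor $\beta$, the reward is

$$R=\begin{cases} b(\phi) & \text{if } \phi \text{ is true},\\ -\beta\, b(\phi) & \text{if } \phi \text{ is false}.\end{cases} \tag{1}$$

The task is to find a feasible policy that maximizes $E[R]$. The decision version asks whether this maximum reaches a given threshold.

We reduce from *Subset Sum*: given positive integers $a_1,\dots,a_N$ and $B$, does some subset of the $a_i$ sum to $B$? This problem is NP-hard (Karp 1972), even when the integers have $O(N)$ digits (Cormen et al. 2009, Section 34.5.5). The instances built below can therefore be taken to have size polynomial in the number of discriminators.

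## 3. Hardness For One Extraction

**Theorem 1:** With one extraction and the number of discriminators part of the input, discriminator ordering and its decision version are NP-hard. This holds even when the prior is 1/2, $\beta=1$, and every precision is one.

**Proof:** Take a Subset Sum instance. We may assume that $B\ge2$ and that every $a_i\le B$. Give $\delta_i$ cost $a_i$, precision one, and recall $a_i/B^2$, and set $C=B$. This takes polynomial time.

Fix a feasible policy, and list the discriminators it executes when none fires. Renumber them $\delta_1,\dots,\delta_k$, and let $s=a_1+\dots+a_k\le B$. Every run follows this list until the first firing. Let $h$ be the probability, given that $\phi$ is true, that some discriminator on the list fires.

A firing sets the belief to one permanently. If nothing fires, which is always the case when $\phi$ is false, Bayes' rule gives the final belief $b=(1-h)/(2-h)$. Hence

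$$E[R]=\tfrac12\big(h+(1-h)b\big)-\tfrac12\, b=\frac{h}{4-2h}, \tag{2}$$

which is strictly increasing in $h$.

Now split $h$ according to which discriminator fires first. By conditional independence,

$$h=\sum_{i=1}^{k}\frac{a_i}{B^2}\;P(\text{none of }\delta_1,\dots,\delta_{i-1}\text{ fires}\mid\phi).$$

Each probability in this sum is at most one. It is also at least $1-h$, the probability that nothing on the whole list fires. Therefore

$$(1-h)\,s\;\le\;B^2h\;\le\;s. \tag{3}$$

If $s=B$, the left inequality gives $h\ge 1/(B+1)$. If $s\le B-1$, the right inequality gives $h\le (B-1)/B^2<1/(B+1)$. By Equation 2,

$$E[R]\ge\frac1{4B+2}\quad\Longleftrightarrow\quad s=B.$$

Every subset with sum $B$ is the list of a feasible policy, namely the one that executes its members in turn. So the optimal reward reaches $1/(4B+2)$ if and only if the Subset Sum instance has a solution. Moreover, an optimal policy has $s=B$ exactly in that case. We can thus decide Subset Sum by running an optimal policy for at most $N$ steps, answering false each time, and adding up the costs. ■

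The problem with many extractions contains this one, so it is NP-hard as well.

### Other Priors and Penalties

The proof uses the reward only through the fact that it strictly increases with $h$. Fix a rational prior $p\in(0,1)$ and a rational $\beta\ge0$. The belief when nothing fires is then $b=p(1-h)/(1-ph)$, which strictly decreases with $h$. Since $p(1-h)(1-b)=(1-p)b$, we have

$$E[R]=p\big(h+(1-h)b\big)-\beta(1-p)b=p-(1+\beta)(1-p)\,b.$$

This strictly increases with $h$. The proof goes through with the value of this expression at $h=1/(B+1)$ as the threshold.

### Comparison With the Original Proof

We take two ideas from Downey et al. Precision one reduces a policy to a list, and small recalls proportional to the input integers make $h$ nearly additive. Equation 2 is their Equation 5 in different notation.

The saving comes in the rest of the argument, which is where the difficulty lies. Their reduction starts from Knapsack with item set $I$ and largest value $V$, and divides the values by $2V^2|I|^2$. It then takes four steps:

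1. Expand the product of the miss probabilities by inclusion–exclusion.
2. Use the fact, stated there without proof, that the terms of the expansion decrease in absolute value.
3. Bound the remainder by $1/(8V^2|I|^2)$.
4. Compare two arbitrary item sets, carrying a remainder for each.

Here those steps are replaced by (3) and the inequality $(B-1)(B+1)<B^2$. In Subset Sum the budget itself bounds the total recall of a feasible list, and only one value of $s$ has to be separated from the others.

## 4. Related Work

The closest work is that of Downey et al. (2004), who were answering a question of Guo (2002). They also prove optimality results for a marginal utility heuristic in special cases, which we do not revisit. Madani, Lizotte, and Greiner (2004) outline a similar reduction for active model selection, from Knapsack to maximizing the chance of finding a perfect coin. They defer the details to a longer version that we have not examined. Krause and Guestrin (2009) show that evaluating decision-theoretic value of information is #P-hard in Naïve Bayes models, a result about a different reward.

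The two bounds in (3) are classical. The upper one is the union bound, and the lower one is a form of the Weierstrass product inequality. Splitting on the first success is also standard in sequential testing (e.g. Moran & Yavneh 2020). Success probabilities proportional to costs appear in a Partition reduction of Wang (2026) for a two-batch querying problem. Our contribution is only the short reduction assembled from these ingredients.

Several other hardness proofs connect sums with products. Eppstein and Lueker (2001) and Goldberg and Rudolf (2017) encode Subset Sum using exponentials, which they must then round. The product knapsack problem was proved NP-hard by Halman et al. (2019), and again by Pferschy, Schauer, and Thielen (2019) using rounded logarithms and Product Partition. Theorem 1 can be deduced from the hardness of product knapsack with positive profits together with Equation 2, but this moves the main work into the cited result. Our proof needs neither exponentials, logarithms, nor rounding.

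## 5. Conclusions & Future Work

The NP-hardness of single-extraction discriminator ordering follows from Subset Sum by taking costs $a_i$ and recalls $a_i/B^2$, and asking which discriminator fires first.

Like the original, the reduction uses unequal costs that may be exponentially large, so it does not establish strong NP-hardness. With equal costs and precision one, Equation 2 shows that it is optimal to choose the largest recalls. Our argument does not address equal costs combined with imperfect precision, which is a natural next case for a comparably short analysis.

## References

Cormen, T.; Leiserson, C.; Rivest, R.; and Stein, C. 2009. *Introduction to Algorithms*, 3rd ed. MIT Press.

Downey, D.; Etzioni, O.; Soderland, S.; and Weld, D. 2004. Learning text patterns for Web information extraction and assessment (extended version). *Technical Report UW-CSE-04-05-01*, University of Washington.

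Eppstein, D., and Lueker, G. 2001. The minimum expectation selection problem. arXiv:cs/0110011.

Goldberg, N., and Rudolf, G. 2017. On the complexity and approximation of the maximum expected value all-or-nothing subset. arXiv:1706.07406.

Guo, A. 2002. Active classification with bounded resources. *Proc. AAAI 2002 Symp. on Information Refinement and Revision for Decision Making.*

Halman, N.; Kovalyov, M.; Quilliot, A.; Shabtay, D.; and Zofi, M. 2019. Bi-criteria path problem with minimum length and maximum survival probability. *OR Spectrum* 41:469–489.

Heckerman, D.; Breese, J.; and Rommelse, K. 1994. Troubleshooting under uncertainty. *Technical Report MSR-TR-94-07*, Microsoft Research.

Karp, R. 1972. Reducibility among combinatorial problems. *Complexity of Computer Computations*, 85–103.

Krause, A., and Guestrin, C. 2009. Optimal value of information in graphical models. *Journal of Artificial Intelligence Research* 35:557–591.

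Madani, O.; Lizotte, D.; and Greiner, R. 2004. Active model selection. *Proc. UAI-2004.* arXiv:1207.4138.

Moran, S., and Yavneh, I. 2020. Adjustable coins. arXiv:2008.03676.

Pferschy, U.; Schauer, J.; and Thielen, C. 2019. The product knapsack problem: Approximation and complexity. arXiv:1901.00695.

Wang, J. 2026. Computing weighted set covers with heterogeneous stochastic oracles: Deadline-constrained token complexity. arXiv:2611.26656.

[^1]: Policies are deterministic. A randomized feasible policy is a mixture of deterministic feasible ones, so it cannot achieve a higher expected reward than the best of them.
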